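# Open-Loop Transmission with Discrete Blocklengths: A Short Proof of the Optimality Conditions for Constant Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends status updates without feedback and selects each blocklength from a finite set. Wegener and Jorswieck gave sufficient conditions under which a constant blocklength minimizes the average Age of Information (AoI) or the average exponential AoI. Their proof combines a Dinkelbach transformation, bounds on the optimal age, and an exchange argument. We derive all of these conditions from one telescoping identity that covers both metrics. For the exponential metric we assume, as they do, that every constant schedule has finite average cost. The proof gives optimality among all open-loop policies, including randomized ones. For two blocklengths, it also yields a single inequality that is necessary and sufficient. In that case, the known conditions for the shorter blocklength are necessary outside three explicit equality cases, which answers a question raised by Wegener and Jorswieck.

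**Index Terms:** Age of Information, open-loop scheduling, finite blocklength, average-cost optimality.

## I. Introduction

A receiver that tracks a remote process needs recent measurements. The Age of Information (AoI) expresses this need through the age of the newest delivered update [2]. Nonlinear penalties, such as the exponential one, model applications in which long gaps are particularly harmful [3]. On a noisy channel, the blocklength affects the age in two opposite ways: a longer codeword is decoded more often, but its content is older on arrival.

Earlier work on such scheduling problems differs in what the transmitter observes. With acknowledgments, it can react to the current age, and Yao, Bedewy, and Shroff [4] obtain threshold policies for the choice between two rates. Without acknowledgments, the schedule is fixed in advance. Cyclic schedules of this kind for several sources are designed in [5], [6].

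The closest work is that of Wegener and Jorswieck [1], who study one source without feedback. They observe that mixing blocklengths can outperform every constant schedule. Their main result is a family of sufficient conditions for a constant schedule to be optimal [1, Thms. 3–7]. To our knowledge, theirs is the only earlier proof. It introduces a Dinkelbach parameter, encloses it between bounds on the unknown optimal age, and converts an arbitrary schedule into a constant one action by action. The argument is carried out separately for each metric, each candidate blocklength, and each parameter regime.

We instead write the cost of a transmission as the sum of three terms: the cost of the candidate schedule over the same time, a telescoping term, and an affine remainder. Optimality then follows from the sign of the remainder. The contributions, all under the stability assumption (3) below, are these:

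- We prove [1, Thms. 3–7] from this decomposition, with optimality extended to randomized open-loop policies. No Dinkelbach transformation, exchange argument, or a priori lower bound on the optimal age is needed, and no result of [1] is used.
- For two blocklengths, we determine exactly when each constant schedule is optimal.
- For two blocklengths, we deduce the suboptimality results [1, Thms. 8 and 9] in a few lines and settle the necessity question of [1, Sec. VII].

The model, the recursion for the expected age, and the interval spanned by its fixed points come from [1]. Adding a telescoping term is the classical verification argument of average-cost dynamic programming, and our converse is a form of one-step policy improvement [7]. With a linear potential, the remainder is known in economic model predictive control as a rotated stage cost [8], [9]. A linear relative value function also occurs in a different AoI model in [10]. What we add is the factored remainder (7) and its consequences.

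Section II fixes the model, and Section III derives the decomposition. Sections IV and V treat two and arbitrarily many blocklengths. Section VI recovers the conditions of [1], and Section VII contains the converse results. Sections VIII and IX give examples and conclusions.

*Notation:* We write $\bar x=1-x$ for a scalar $x$ and $\mathbb E$ for expectation.

## II. System Model

The source has $K\ge2$ pairs $(n_j,\epsilon_j)$ of blocklengths and error probabilities, with
$$0<n_1<\dots<n_K,\qquad 1>\epsilon_1>\dots>\epsilon_K\ge0 .$$
It sends fresh updates back to back, and transmission $i=0,1,\dots$ uses the pair with index $j_i$. The age $\Delta(t)$ starts at $\Delta(0)=n_1$ and grows with slope one. It is reset to $n_{j_i}$ at the end of transmission $i$ if that transmission succeeds.

A policy $\pi\in\Pi$ is a probability distribution on the sequences $(j_i)$. Since there is no feedback, conditionally on the sequence the transmissions fail independently with probabilities $\epsilon_{j_i}$. The deterministic schedules form the subset $\Pi_D$, and $\pi_j$ is the constant schedule with blocklength $n_j$.

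To treat both metrics at once, let $\alpha\ge0$ and $\varphi(t)=\int_0^te^{\alpha s}\,ds$. This function is increasing and convex, and
$$\varphi(a+t)=\varphi(t)+e^{\alpha t}\varphi(a).\tag{1}$$
We minimize
$$J(\pi)=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\varphi(\Delta(t))\,dt .\tag{2}$$
For $\alpha=0$, this is the average AoI. For $\alpha>0$, the average exponential AoI, i.e., the time average of $\mathbb E\,e^{\alpha\Delta(t)}$, equals $1+\alpha J(\pi)$. Throughout the paper we assume
$$\rho_j:=\epsilon_je^{\alpha n_j}<1\quad\text{for all }j.\tag{3}$$
This is automatic for $\alpha=0$. For $\alpha>0$, it is also assumed in [1, Thms. 5, 6, and 9].

## III. Average AoI and Exponential AoI for Deterministic Schedules

Consider a transmission with blocklength $n_j$ that starts at a random age $X$, and put $x=\mathbb E\,\varphi(X)$ and $k_j=\varphi(n_j)$. The age is $X+t$ during the transmission. At its end, the age is $X+n_j$ with probability $\epsilon_j$ and $n_j$ otherwise. By (1), the expected cost of the transmission and the next value of $x$ are
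$$c_j(x)=\int_0^{n_j}\bigl(\varphi(t)+e^{\alpha t}x\bigr)dt,\qquad f_j(x)=k_j+\rho_jx .\tag{4}$$
Define the fixed point of $f_j$ and the cost per unit time at that point:
$$m_j=\frac{k_j}{\bar\rho_j},\qquad J_j=\frac{c_j(m_j)}{n_j}.\tag{5}$$
For $\alpha=0$, these are $m_j=n_j/\bar\epsilon_j$ and $J_j=m_j+n_j/2$. Let $m_L=\min_jm_j$, $m_U=\max_jm_j$, and $\mathcal I=[m_L,m_U]$.

The function $c_j$ is affine with slope $k_j=m_j\bar\rho_j$, and $x-f_j(x)=\bar\rho_j(x-m_j)$. Hence
$$c_j(x)=n_jJ_j+m_j\bigl(x-f_j(x)\bigr).$$
Now fix the index $r$ of a candidate constant schedule. The last equation can be rewritten as
$$\boxed{\,c_j(x)=n_jJ_r+m_r\bigl(x-f_j(x)\bigr)+G_j(x)\,}\tag{6}$$
with the remainder
$$G_j(x)=n_j(J_j-J_r)+\bar\rho_j(m_j-m_r)(x-m_j).\tag{7}$$
The middle term of (6) telescopes along every schedule, which gives the following lemma.

**Lemma 1.** *For a deterministic schedule $(j_i)$, let $y_0=m_r$ and $y_{i+1}=f_{j_i}(y_i)$. Let $N(T)$ be the number of transmissions completed by time $T$. Then all $y_i$ lie in $\mathcal I$, and*
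$$\mathbb E\int_0^T\varphi(\Delta(t))\,dt=TJ_r+\sum_{i<N(T)}G_{j_i}(y_i)+O(1),\tag{8}$$
*where the $O(1)$ term is bounded uniformly in $T$ and in the schedule.*

See Appendix A for the proof. Since $G_r\equiv0$, the lemma shows in particular that $J(\pi_r)=J_r$.

## IV. Optimality Conditions with Two Blocklengths

With two blocklengths, only one remainder matters, and its minimum over $\mathcal I$ is attained at $m_r$. If this minimum is nonnegative, no deviation from $\pi_r$ can help. If it is negative, sufficiently rare deviations do help.

**Theorem 1.** *Let $K=2$ and $\{r,j\}=\{1,2\}$, and assume (3). If*
$$n_j(J_j-J_r)\ \ge\ \bar\rho_j(m_j-m_r)^2,\tag{9}$$
*then $\pi_r$ is optimal in $\Pi$. Otherwise, for all sufficiently large $P$, the periodic schedule that uses $n_j$ once and then $n_r$ for $P-1$ transmissions is strictly better than $\pi_r$.*

See Appendix B for the proof. For the average AoI, (9) reads
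$$J_j-J_r\ \ge\ \frac{(m_j-m_r)^2}{m_j}.\tag{10}$$
Thus a constant schedule is optimal exactly when it beats the other constant schedule by an explicit margin.

## V. Optimality Conditions with $K\ge2$ Blocklengths

The same argument applies to any number of blocklengths.

**Theorem 2.** *Assume (3), and fix $r\in\{1,\dots,K\}$.*

1. *If $G_j(m_L)\ge0$ and $G_j(m_U)\ge0$ for all $j$, then $\pi_r$ is optimal in $\Pi$.*
2. *If $\pi_r$ is optimal in $\Pi_D$, then (9) holds for all $j$.*
3. *If $m_r\in\{m_L,m_U\}$ and (9) holds for all $j$, then $\pi_r$ is optimal in $\Pi$.*

*Proof.* An affine function is nonnegative on $\mathcal I$ if it is nonnegative at both endpoints. The three claims are therefore Steps 1–3 of Appendix B, which are written for arbitrary $K$. ∎

## VI. Recovery of the Threshold Conditions

It remains to check that the hypotheses of [1] imply ours. Most of them compare a bound on the optimal age with the affine function
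$$\Lambda_j(x)=\frac{c_j(x)-c_r(x)+m_r\bigl(f_j(x)-f_r(x)\bigr)}{n_j-n_r},\qquad j\ne r.\tag{11}$$
Subtracting (6) for the index $r$ from (6) for the index $j$ gives
$$G_j(x)=(n_j-n_r)\bigl(\Lambda_j(x)-J_r\bigr).\tag{12}$$
Put $U=\min_jJ_j$.

**Lemma 2.** *Suppose that, on $\mathcal I$, we have $\Lambda_j\le J_r$ for all $j<r$ and $\Lambda_j>U$ for all $j>r$. Then $\pi_r$ is optimal in $\Pi$.*

See Appendix C for the proof. Below, $\Theta$ denotes the set of nonzero vectors $\theta\in[0,\infty)^K$ with $\sum_jn_j\theta_j/\bar\epsilon_j\le1$.

### A. Average AoI

For $\alpha=0$, formula (11) becomes
$$\Lambda_j(x)=\frac{n_j+n_r}2+m_r+x\Bigl(1-\frac{m_r}{m_j^*}\Bigr),\qquad m_j^*=\frac{n_j-n_r}{\epsilon_r-\epsilon_j}>0 .\tag{13}$$
The constant $L$ of [1] is
$$L=\max\Biggl\{\frac{n_1}{\bar\epsilon_K}+\frac{n_1}2,\ \ \min_{\theta\in\Theta}\Bigl[n_1+n_1\sum_j(n_j-n_1)\theta_j+\frac1{2\sum_j\theta_j}\Bigr]\Biggr\}.$$

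**Theorem 3** (cf. [1, Thms. 3, 4, and 7]). *Let $\alpha=0$. Suppose that:*

- *(a) every $j<r$ satisfies $m_L>m_j^*$ and $L>\Lambda_j(m_L)$;*
- *(b) every $j>r$ satisfies either $m_L>m_j^*$ and $U<\Lambda_j(m_U)$, or $m_U<m_j^*$ and $U<\Lambda_j(m_L)$.*

*Then $\pi_r$ minimizes the average AoI over $\Pi$.*

See Appendix D for the proof. Theorems 3 and 4 of [1] are the cases $K=2$ with $r=1$ and $r=2$, respectively. The general case is their Theorem 7.

### B. Average Exponential AoI

Let $\alpha>0$ and $K=2$. Put $\beta_j=\bar\epsilon_je^{\alpha n_j}$ and $z_j=\beta_j/\bar\rho_j$, and let $\mathcal Z$ be the closed interval between $z_1$ and $z_2$. The conditions of [1] involve
$$H_r(z)=\frac{(k_2-k_1)z+m_r\bigl(\beta_2-\beta_1+(\rho_2-\rho_1)z\bigr)}{n_2-n_1},\qquad U_{\exp}=\min_j\frac{k_jz_j}{n_j},$$
and $L_{\exp}=\max\{g(n_1),\ \min_{\theta\in\Theta}F(\theta)\}$, where
$$g(n)=\frac{\bar\epsilon_2e^{\alpha n}\varphi(n)}{n(1-\epsilon_2e^{\alpha n})},$$
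$$F(\theta)=e^{\alpha n_1}(\theta_1+\theta_2)\,\varphi\Bigl(\frac1{\theta_1+\theta_2}\Bigr)+(e^{\alpha n_2}-e^{\alpha n_1})k_1\theta_2 .$$

**Theorem 4** (cf. [1, Thms. 5 and 6]). *Let $\alpha>0$, $K=2$, and $\rho_1,\rho_2<1$.*

- *(a) If $\rho_1\le\rho_2$ or $U_{\exp}<\min_{\mathcal Z}H_1$, then $\pi_1$ minimizes the average exponential AoI over $\Pi$.*
- *(b) If $L_{\exp}>\max_{\mathcal Z}H_2$, then $\pi_2$ minimizes the average exponential AoI over $\Pi$.*

See Appendix E for the proof. In [1], the first alternative in (a) is stated as $\rho_1<\rho_2$. The conditions on $H_1$ and $H_2$ come there with two further requirements: $\rho_2<\rho_1$, and $\mathcal Z$ lies strictly above $z^*=(\beta_2-\beta_1)/(\rho_1-\rho_2)$ or, in (a), strictly below it. Our proof needs neither requirement.

## VII. Conditions for Suboptimality of Constant Schedules

Theorems 8 and 9 of [1] state that if the best stationary randomized policy strictly beats both constant schedules, then so does a deterministic schedule. They are proved there by coupling and by martingale inequalities, respectively. Both follow from Theorem 1, for an arbitrary policy and with a periodic schedule in the conclusion.

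**Corollary 1.** *Let $K=2$ and assume (3). If some $\pi\in\Pi$ satisfies $J(\pi)<\min\{J_1,J_2\}$, then so does a deterministic periodic schedule.*

*Proof.* Choose $r$ with $J_r=\min\{J_1,J_2\}$. Since $\pi_r$ is not optimal in $\Pi$, inequality (9) fails, and Theorem 1 supplies the schedule. ∎

Based on numerical evidence, [1] suggests that its conditions for the shorter blocklength may be necessary. This is true apart from equality cases.

**Corollary 2.** *Let $K=2$ and assume (3). Suppose that $m_1\ne m_2$, that $\rho_1\ne\rho_2$, and that the two sides of (9) differ for $r=1$. Then $\pi_1$ is optimal in $\Pi_D$ if and only if the hypotheses of [1, Thm. 3] hold (for $\alpha=0$) or those of [1, Thm. 5] hold (for $\alpha>0$).*

See Appendix F for the proof. Some exception is unavoidable. For $\alpha=0$ and $m_1=m_2$, the schedule $\pi_1$ is optimal by (10), but $m_L=m_U=m_2^*$, so neither alternative of Theorem 3(b) applies.

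## VIII. Numerical Results

### A. Optimality Regions

Take $\alpha=0$, $n_1=125$, $n_2=250$, and $\epsilon_2=0$. Solving (10) shows that $\pi_1$ is optimal exactly for $\epsilon_1\le2-\sqrt2\approx0.586$, and that $\pi_2$ is optimal exactly for $\epsilon_1\ge5/8$. Between these values, a periodic schedule beats both.

In comparison, [1, Thm. 4] requires $L>687.5-500\epsilon_1$ here. The choice $\theta=(0,1/250)$ shows that $L\le312.5$, so that theorem can certify $\pi_2$ only for $\epsilon_1>3/4$.

### B. Example: An LDPC Codebook

For the five LDPC blocklengths of [1, Table I], the method of [1] certified no blocklength under the exponential metric at the values of $\alpha$ tried there. With the error probabilities printed in that table, $\alpha=0.004$, and $r=3$, we obtain the following rounded values.

| $n_j$ | $\epsilon_j$ | $\rho_j$ | $m_j$ | $J_j-J_3$ | $\bar\rho_j(m_j-m_3)^2/n_j$ |
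|---|---|---|---|---|---|
| 325 | 0.22 | 0.807 | 3462 | 4865 | 3779 |
| 350 | 0.07 | 0.284 | 1067 | 116 | 34 |
| 375 | 0.016 | 0.072 | 938 | 0 | 0 |
| 400 | 0.004 | 0.020 | 1008 | 352 | 12 |
| 425 | 0.001 | 0.005 | 1125 | 861 | 82 |

Here $m_3=m_L$, and (9) holds in every row. By Theorem 2, always using blocklength 375 is optimal.

## IX. Conclusion

The optimality conditions of [1] for both age metrics follow from the identity (6). Under the stability assumption (3), the identity also decides whether a constant schedule is optimal whenever its fixed point is an endpoint of $\mathcal I$, which is always the case for two blocklengths. For a fixed point in the interior of $\mathcal I$, Theorem 2 gives one sufficient and one necessary condition, and we leave an exact criterion open.

## Appendix A: Proof of Lemma 1

The value $f_j(y)=\rho_jy+\bar\rho_jm_j$ is a convex combination of $y$ and $m_j$. Hence $y_i\in\mathcal I$ for all $i$.

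By (4), transmission $i$ has expected cost $c_{j_i}(x_i)$, where $x_0=\varphi(n_1)$ and $x_{i+1}=f_{j_i}(x_i)$. With $\rho=\max_j\rho_j<1$, we have $|x_i-y_i|\le\rho^i|x_0-m_r|$. So the $x_i$ are uniformly bounded, and replacing every $x_i$ by $y_i$ changes the total cost by at most $k_K|x_0-m_r|/\bar\rho$.

Summing (6) over $i<N=N(T)$ gives
$$\sum_{i<N}c_{j_i}(y_i)=J_r\sum_{i<N}n_{j_i}+m_r(y_0-y_N)+\sum_{i<N}G_{j_i}(y_i).$$
Here $|y_0-y_N|\le m_U-m_L$ and $0\le T-\sum_{i<N}n_{j_i}<n_K$. The transmission in progress at time $T$ contributes an expected cost between $0$ and $c_K(x_N)$, which is uniformly bounded. This proves (8). ∎

## Appendix B: Proof of Theorem 1

By (7), inequality (9) says that $G_j(m_r)\ge0$. The following three steps hold for every $K$.

*Step 1.* Suppose that $G_j\ge0$ on $\mathcal I$ for all $j$. By (8), every deterministic schedule has expected cost at least $TJ_r-B$ on $[0,T]$, with $B$ independent of $T$ and of the schedule. Conditioning on the sequence $(j_i)$ extends this bound to every $\pi\in\Pi$. Hence $J(\pi)\ge J_r=J(\pi_r)$.

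*Step 2.* Suppose that $G_j(m_r)<0$ for some $j$, and consider the periodic schedule in the theorem. The first use of $n_j$ occurs at $y_0=m_r$. Each later use follows $P-1$ uses of $n_r$, so it occurs at a point $y_i$ with
$$|y_i-m_r|\le\rho_r^{P-1}(m_U-m_L).$$
For large $P$, every period therefore adds at most $G_j(m_r)/2$ to the sum in (8). The average cost is then at most
$$J_r+\frac{G_j(m_r)}{2\bigl(n_j+(P-1)n_r\bigr)}<J_r .$$

*Step 3.* Suppose that $m_r$ is an endpoint of $\mathcal I$. Then $m_j$ and any $x\in\mathcal I$ lie on the same side of $m_r$, so
$$G_j(x)-G_j(m_r)=\bar\rho_j(m_j-m_r)(x-m_r)\ge0 .\tag{14}$$
If (9) holds for all $j$, Step 1 applies.

For $K=2$, the point $m_r$ is always an endpoint of $\mathcal I$. Steps 2 and 3 thus prove the theorem. ∎

## Appendix C: Proof of Lemma 2

For $j<r$, (12) gives $G_j\ge0$ on $\mathcal I$. Since $G_j(m_j)=n_j(J_j-J_r)$, it also gives $J_j\ge J_r$.

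Suppose that $U<J_r$. Then $U=J_j$ for some $j>r$, and (12) at $x=m_j$ yields
$$n_j(U-J_r)>(n_j-n_r)(U-J_r).$$
This means $n_r(U-J_r)>0$, a contradiction. Hence $U=J_r$, and (12) gives $G_j>0$ on $\mathcal I$ for all $j>r$. Part 1 of Theorem 2 applies. ∎

## Appendix D: Proof of Theorem 3

We first check that $L\le J_r=m_r+n_r/2$. The first entry of the maximum defining $L$ is at most $J_r$, because $n_1\le n_r$ and $\bar\epsilon_K\ge\bar\epsilon_r$. In the second entry, take $\theta_r=1/m_r$ and all other coordinates zero. Since $n_1\le n_r\le m_r$, the resulting value is
$$n_1+\frac{n_1}{m_r}(n_r-n_1)+\frac{m_r}2\le n_r+\frac{m_r}2\le J_r .$$

By (13), $\Lambda_j$ is decreasing if $m_L>m_j^*$ and increasing if $m_U<m_j^*$. So (a) gives $\Lambda_j<L\le J_r$ on $\mathcal I$ for $j<r$, and (b) gives $\Lambda_j>U$ on $\mathcal I$ for $j>r$. Lemma 2 applies. ∎

## Appendix E: Proof of Theorem 4

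Substitute $z=1+\alpha x$. By (4),
$$n_j+\alpha c_j(x)=k_jz,\qquad 1+\alpha f_j(x)=\beta_j+\rho_jz .$$
Consequently $z_j=1+\alpha m_j$, $k_jz_j/n_j=1+\alpha J_j$, and $U_{\exp}=1+\alpha U$. The substitution maps $\mathcal I$ onto $\mathcal Z$, and $H_r(z)=1+\alpha\Lambda_j(x)$ for $\{r,j\}=\{1,2\}$.

*(a)* Let $r=1$. If $U_{\exp}<\min_{\mathcal Z}H_1$, Lemma 2 applies directly. Now let $\rho_1\le\rho_2$. Then $f_2(m_1)\ge f_1(m_1)=m_1$. Moreover, $c_2(m_1)/n_2\ge c_1(m_1)/n_1=J_1$, because the integrand in (4) increases in $t$. By (6),
$$G_2(m_1)=\bigl(c_2(m_1)-n_2J_1\bigr)+m_1\bigl(f_2(m_1)-m_1\bigr)\ge0,$$
and Theorem 1 applies.

*(b)* Let $r=2$. By Lemma 2, it suffices to show that $L_{\exp}\le1+\alpha J_2=\beta_2m_2/n_2$. The function $g$ increases on $(0,n_2]$, since $\varphi(n)/n$ does and $\rho_2<1$. Hence $g(n_1)\le g(n_2)=\beta_2m_2/n_2$.

For the second entry of $L_{\exp}$, put $\mu=n_2/\bar\epsilon_2$, so that $\mu=\bar\epsilon_2n_2+\epsilon_2(\mu+n_2)$. Convexity of $\varphi$ and (1) give $\varphi(\mu)\le k_2+\rho_2\varphi(\mu)$, that is, $\varphi(\mu)\le m_2$. Since $(0,1/\mu)\in\Theta$ and $k_1\le\varphi(\mu)$,
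$$\min_\Theta F\le F(0,1/\mu)\le\frac{e^{\alpha n_2}\varphi(\mu)}{\mu}\le\frac{\beta_2m_2}{n_2}.\qquad∎$$

## Appendix F: Proof of Corollary 2

Sufficiency is contained in Theorems 3 and 4. For necessity, let $\pi_1$ be optimal in $\Pi_D$, and take $r=1$. The case $\rho_1<\rho_2$ occurs only for $\alpha>0$ and is one of the alternatives in [1, Thm. 5]. So assume $\rho_1>\rho_2$.

The function $f_1-f_2$ is then strictly increasing. Its zero $x^*$ equals $m_2^*$ for $\alpha=0$ and satisfies $1+\alpha x^*=z^*$ for $\alpha>0$. Its values at $m_1$ and $m_2$ are $\bar\rho_2(m_1-m_2)$ and $\bar\rho_1(m_1-m_2)$, which are nonzero and have the same sign. Hence $\mathcal I$ lies strictly on one side of $x^*$, as [1] requires.

By Theorem 1 and the excluded equality, $G_2(m_1)>0$. By (14) and (12), $\Lambda_2>J_1\ge U$ on $\mathcal I$. This gives the remaining inequality for both metrics. ∎
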